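# A Sharp Correlation Threshold for Pointwise Maximal Leakage in Differentially Private Nash Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Chen, Oechtering and Skoglund showed that an $\epsilon$-differentially private Nash equilibrium algorithm can almost completely disclose a player's cost function when the other players tend to copy it. We determine how far the correlation in this example can be weakened. Suppose that one of $N$ players has a cost function independent of those of any $k$ others taken together. For their class of broadcast algorithms, with finitely many possible cost functions, a finite horizon and independent noises with arbitrary densities, we characterize the worst-case pointwise maximal leakage of that player exactly. It is attained by a Laplace algorithm in a quadratic aggregative game. For fixed $\epsilon$ and a fixed prior for that player, the worst case tends to full disclosure if and only if
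$$\frac{k-N\tanh(\epsilon/2)}{N^{1/3}}\to-\infty .$$
If this ratio tends to $+\infty$, the bound for independent players is recovered. Centralized mechanisms have no such protection. If observations of small probability are disregarded, the threshold falls to order $\epsilon^2N$ for small $\epsilon$.

## I. Introduction

To compute a Nash equilibrium (NE) of an aggregative game, players exchange estimates of the aggregate. Adding noise to these estimates gives differential privacy (DP) for the cost functions [2], [3]. When the cost functions are correlated, DP does not prevent inference about one player from the messages of the others [4].

Pointwise maximal leakage (PML) [5] measures this inference. Building on the one-step example of [6], Cheng, Chen, Oechtering and Skoglund proved that an $\epsilon$-DP NE algorithm can have individual PML arbitrarily close to the largest possible value [1, Theorem 3]. In their prior, all players copy player 1 with positive probability. For independent players, the individual PML is at most $\epsilon$. They leave more general correlations and general noise open.

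We interpolate between these two cases by requiring that no $k$ other players carry any information about player 1. Larger groups may be correlated in any way. Our contributions, all for the model of Section II, are as follows.

- We express the worst-case individual PML through a one-dimensional moment problem. The worst case is attained with two cost functions and Laplace noise (Theorem 1).

- We show that the disclosure found in [1] persists up to $k\approx N\tanh(\epsilon/2)$ and no further. For fixed $\epsilon$, the transition has width of order $N^{1/3}$, and we compute the exact growth rate of the likelihood ratio below it (Theorem 2 and Corollary 1). For $\epsilon=1$ and large $N$, disclosure is possible even if every group of 46% of the players knows nothing about player 1. It is impossible at 47%.

- We show that the protection comes from the distributed structure. A centralized $\epsilon$-DP mechanism can disclose the player whenever $N-k\to\infty$ (Proposition 1).

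- We separate almost-sure from tail-bound PML guarantees. For small $\epsilon$, the former need $k$ of order $\epsilon N$ and the latter of order $\epsilon^2N$ (Theorem 3).

The closest general bounds are due to Ghosh and Kleinberg [7]. They treat positively affiliated priors, for which they identify an exponential tilt as the worst likelihood, and priors of bounded influence. We assume neither property, but our extremal observation produces the same tilt. Pairwise measures of correlation-induced leakage [8] vanish on all our priors with $k\ge1$.

Our condition on the prior is the secrecy condition of secret sharing. Its duality with polynomial approximation is due to Bogdanov, Ishai, Viola and Williamson [9]. The reduction from noisy leakage to random probing [10], [11], applied to noninteractive $\epsilon$-DP channels on general alphabets, gives statistical secrecy for $k/N$ above $1-e^{-\epsilon}$. Our bound has a lower threshold, holds pointwise and allows interaction.

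The analysis concerns relative approximation of an exponential on the integers; absolute approximation on an interval is studied in [12]. We use the method of incomplete polynomials [13], [14]. The rate function and the cube-root scale that appear below are known for the Taylor coefficients of powers of a Blaschke factor; see [15] and the work of Szehr and Zarouf cited there. We prove the estimates we need directly.

Section II gives the model, and Section III the worst-case leakage. Section IV locates the thresholds, Section V evaluates them in an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* Logarithms are natural, and $x_+=\max\{x,0\}$. Throughout, $\epsilon>0$, $0\le k\le N-2$, and
$$n=N-1,\qquad m=k+1,\qquad \lambda=e^{\epsilon},\qquad a=e^{-\epsilon},$$
$$\eta=\frac{1-a}{1+a}=\tanh\frac\epsilon2,\qquad K=\eta n .$$

## II. Problem Formulation and Privacy Definitions

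### A. Game Model and NE Computation

Player $i$ has a cost function $f_i(x_i,\delta)$ of its strategy $x_i$ and the aggregate $\delta=\frac1N\sum_jx_j$. It belongs to a finite set $E_i$ of any size.

We consider the algorithms $\mathcal A$ of [1]. The initial values are fixed. At iteration $t=0,\dots,T$, player $i$ broadcasts $o_i^t=v_i^t+\zeta_i^t$, where $v_i^t$ is its estimate of the aggregate. It then computes $(x_i^{t+1},v_i^{t+1})$ as a measurable function of $x_i^t$, $v_i^t$, $f_i$ and the broadcasts $o^t$. The noises $\zeta_i^t$ have arbitrary densities and are independent of each other and of the cost functions.

The adversary sees the sequence $\boldsymbol o$ of all broadcasts. Since $v_i^t$ is determined by $f_i$ and earlier broadcasts, the density of $\boldsymbol o$ factorizes:
$$p(\boldsymbol o\mid f)=\prod_{i=1}^Nq_i(\boldsymbol o\mid f_i).\tag{1}$$
Here $q_i$ is the product over $t$ of the density of $\zeta_i^t$ at $o_i^t-v_i^t$.

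### B. Differential Privacy and Pointwise Maximal Leakage

**Definition 1.** Algorithm $\mathcal A$ is $\epsilon$-DP if $p(\boldsymbol o\mid f)\le e^\epsilon p(\boldsymbol o\mid f')$ almost everywhere whenever $f,f'\in\prod_iE_i$ differ in one entry.

After discarding a set of probability zero, all these densities are positive, and (1) gives
$$q_i(\boldsymbol o\mid f_i)\le\lambda\, q_i(\boldsymbol o\mid f_i').\tag{2}$$

**Definition 2** ([5]). Let the dataset $F=(F_1,\dots,F_N)$ have prior $P_F$, where $F_1$ has support $E_1$. The individual PML of player 1 is
$$\ell(F_1\to\boldsymbol o)=\log\max_{f_1\in E_1}\frac{p(\boldsymbol o\mid F_1=f_1)}{p(\boldsymbol o)} .$$

If the least likely value of $F_1$ has probability $\alpha$, then $\ell\le\log(1/\alpha)$. Equality is *full disclosure*.

**Example 1.** Take scalar strategies, types $\theta_i\in\{0,1\}$, and
$$f_i(x_i,\delta)=\tfrac12x_i^2+\tfrac12x_i\delta-c\,\theta_ix_i .$$
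The pseudo-gradient is $G_i(x_i,\delta)=(1+\frac1{2N})x_i+\frac12\delta-c\theta_i$. The game is strongly monotone and has a unique NE. Start from zero and use the iteration of [2], as in [1]:
$$x_i^{t+1}=x_i^t-\gamma^tG_i(x_i^t,v_i^t),\qquad v_i^{t+1}=\frac1N\sum_jo_j^t+x_i^{t+1}-x_i^t .$$
Let $\zeta_i^t\sim\mathrm{Lap}(0,M^t)$. The horizon $T\ge1$ and the positive sequences $\gamma^t,M^t$ are arbitrary.

By linearity, $v_i^t=w^t+c\theta_id_t$, where $w^t$ is a linear function of earlier broadcasts and the $d_t$ are constants with $d_0=0$ and $d_1=\gamma^0$. Choose $c>0$ so that $c\sum_{t\le T}|d_t|/M^t=\epsilon$. The triangle inequality shows that the algorithm is $\epsilon$-DP.

### C. Correlated Datasets

**Definition 3.** A prior is *$k$-hiding* if $F_1$ is independent of $(F_i)_{i\in I}$ for every $I\subseteq\{2,\dots,N\}$ with $|I|\le k$.

Every prior is $0$-hiding. A $(k+1)$-wise independent prior is $k$-hiding whichever player is labelled 1, so our upper bounds then cover all players.

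## III. Worst-Case Leakage in the Individual View

Define
$$\Lambda=\Lambda(n,m)=\log\max\frac{\mathbb E\lambda^{S}}{\mathbb E\lambda^{S'}},\tag{3}$$
where $S,S'$ range over random variables in $\{0,\dots,n\}$ with equal moments of every order less than $m$. The maximum exists by compactness. The following theorem is proved in Appendix A.

**Theorem 1.** Let $0<\alpha\le\frac12$ and
$$\ell^*=\log\frac1{\alpha+(1-\alpha)e^{-\epsilon-\Lambda}} .$$

(1) If $\mathcal A$ is $\epsilon$-DP, the prior is $k$-hiding, and every value of $F_1$ has probability at least $\alpha$, then $\ell(F_1\to O)\le\ell^*$ almost surely.

(2) In Example 1, there is a $k$-hiding prior with $\mathbb P(\theta_1=1)=\alpha$ for which $\ell(F_1\to O)=\ell^*$ with positive probability.

Thus neither other noise distributions nor more cost functions can produce more leakage than Example 1. For $k=0$ we have $\Lambda=n\epsilon$, which gives the upper bound in [1, Lemma 5]. Replacing $\Lambda$ by $0$ gives the worst case for independent players,
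$$\ell_{\rm ind}=-\log\big(\alpha+(1-\alpha)e^{-\epsilon}\big)<\epsilon .$$

**Remark 1.** Zero probabilities are not essential in part (2). Mixing the prior with a little of a full-support product prior that has the same law of $F_1$ keeps it $k$-hiding, and changes the leakage arbitrarily little.

## IV. Thresholds between PML and DP

### A. Under the Almost-Sure Guarantee

Put $\psi(\kappa)=0$ for $\kappa\ge\eta$, and
$$\psi(\kappa)=2\int_\kappa^\eta\operatorname{artanh}\sqrt{\frac{1-u/\eta}{1-u\eta}}\;du\qquad(0\le\kappa<\eta).\tag{4}$$
This function decreases from $\psi(0)=\epsilon$ to $\psi(\eta)=0$. The main result follows, with its three parts proved in Appendices C, D and E.

**Theorem 2.** Let $\epsilon>0$ and $1\le m\le n$.

(1) We have
$$\Lambda\ \ge\ n\,\psi\!\left(\frac{m+4K^{1/3}}n\right)\ \ge\ \frac{4\,(K-m-4K^{1/3})_+^{3/2}}{3\sqrt K}.$$

(2) If $m>K$, then
$$\tanh\frac\Lambda2\ \le\ \exp\left(-\frac{2\,(m-K)^{3/2}}{3\sqrt m}\right).$$

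(3) There is a constant $C$, depending only on $\epsilon$, such that
$$\Lambda\ \le\ n\,\psi\!\left(\frac{(m-Cm^{1/3})_+}n\right)+C .$$

**Corollary 1.** Fix $\epsilon$ and $\alpha$. Let $N\to\infty$ with $k=k(N)$, and put $\xi_N=(k-\eta N)/N^{1/3}$.

(1) $\ell^*\to\log(1/\alpha)$ if and only if $\xi_N\to-\infty$.

(2) If $\xi_N\to+\infty$, then $\ell^*\to\ell_{\rm ind}$.

(3) If $k/N\to\kappa$, then $\Lambda/N\to\psi(\kappa)$.

*Proof.* If $\xi_N\to-\infty$, Theorem 2(1) gives $\Lambda\to\infty$. By (4), $\psi(\kappa)=O((\eta-\kappa)^{3/2})$ as $\kappa\uparrow\eta$. Hence Theorem 2(3) bounds $\Lambda$ along any subsequence on which $\xi_N$ is bounded below. This proves the first claim. The second follows from Theorem 2(2). The third follows from parts (1) and (3) and the continuity of $\psi$. $\square$

Corollary 1(1) says exactly how far Theorem 3 of [1] extends within $k$-hiding priors. It also shows that leakage cannot be bounded by adding pairwise contributions without further assumptions. For $k\ge1$ all those contributions vanish, while $\Lambda$ can be linear in $N$.

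The factorization (1) is essential for the upper bounds.

**Proposition 1.** There are finite sets $E_i$, a $k$-hiding prior with binary $F_1$ and $\mathbb P(F_1=1)=\alpha$, and a centralized $\epsilon$-DP mechanism such that, with positive probability,
$$\ell(F_1\to O)=-\log\big(\alpha+(1-\alpha)e^{-(N-k)\epsilon}\big).$$

*Proof.* Use Shamir's scheme [16] over a prime field with more than $N$ elements. Choose a uniform polynomial $\pi$ of degree at most $k$ with $\pi(1)=F_1$, and put $F_i=\pi(i)$. This prior is $k$-hiding.

Let $D(f)$ be the Hamming distance from $f$ to the set of such profiles with $\pi(1)=0$, truncated at $N-k$. Releasing $D(f)+\mathrm{Lap}(0,1/\epsilon)$ is $\epsilon$-DP. Distinct polynomials agree in at most $k$ places, so $D(F)=(N-k)F_1$. Every output above $N-k$ therefore has likelihood ratio $e^{(N-k)\epsilon}$. $\square$

### B. Under the Tail-Bound Guarantee

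The guarantee used in [1] covers almost all observations, including very rare ones. Allowing a small exceptional set changes the order of the threshold. The proof is in Appendix F.

**Theorem 3.** (1) Suppose that $\mathcal A$ is $\epsilon$-DP and the prior is $k$-hiding with $m\ge4e(e^\epsilon-1)^2n$. Then, for every $\tau>0$,
$$\mathbb P\big[\ell(F_1\to O)>\epsilon+\tau\big]\le|E_1|\,2^{2-m}/\tau .$$

(2) There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon\le1$, $\epsilon^2n\ge C_0$ and $k\le c_0\epsilon^2n$. In Example 1 with $T=1$, there is a $k$-hiding prior with uniform $\theta_1$ under which $\theta_1$ can be recovered from $O$ with error probability at most $e^{-c_0\epsilon^2n}$.

In part (2), the leakage tends to $\log2$ in probability as $\epsilon^2n\to\infty$. For small $\epsilon$, the tail-bound threshold is therefore of order $\epsilon^2N$, while the almost-sure threshold is about $\epsilon N/2$.

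## V. Numerical Illustration

Take $\epsilon=1$, $\alpha=0.01$ and $N=10001$, so that $K\approx4621.2$. Full disclosure is $\log100\approx4.605$, and $\ell_{\rm ind}\approx0.983$. Evaluating Theorems 1 and 2 gives the following.

| $k$ | $\Lambda$ | Worst-case PML $\ell^*$, to three decimals |
|---|---|---|
| 0 | $10000$ | 4.605 |
| 4400 | at least $37$ | 4.605 |
| 4800 | at most $10^{-9}$ | 0.983 |

The centralized mechanism of Proposition 1 still has PML $4.605$ at $k=9900$.

## VI. Conclusion and Discussion

For $k$-hiding priors, the worst-case failure of DP found in [1] extends to $k\approx N\tanh(\epsilon/2)$ and stops there. Beyond this point, the distributed structure restores the bound for independent players, whatever the noise densities and update rules.

Our extremal priors hide one designated player, and we do not claim that they hide all players at once. The constant in the tail-bound threshold and the limiting value of $\Lambda$ inside the $N^{1/3}$ window remain open.

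## Appendix

### A. Proof of Theorem 1

**Step 1: Upper bound.** Fix $\boldsymbol o$. By (2),
$$g_i(f_i)=\frac{q_i(\boldsymbol o\mid f_i)}{\min_{f_i'}q_i(\boldsymbol o\mid f_i')}\in[1,\lambda].$$
Given $F$, draw independent bits $B_2,\dots,B_N$ with means $(g_i(F_i)-1)/(\lambda-1)$, and put $S=\sum_iB_i$. Then $\mathbb E[\lambda^S\mid F]=\prod_{i\ge2}g_i(F_i)$. By (1),
$$p(\boldsymbol o\mid F_1=f_1)\ \propto\ g_1(f_1)\,\mathbb E[\lambda^S\mid F_1=f_1].$$

Any $k$ of the bits are jointly independent of $F_1$. Hence the first $k$ conditional moments of $S$ do not depend on $f_1$. By (3), any two of the above likelihoods have ratio at most $e^{\epsilon+\Lambda}$. Therefore
$$\frac{p(\boldsymbol o)}{p(\boldsymbol o\mid F_1=f_1)}\ge P_{F_1}(f_1)+\big(1-P_{F_1}(f_1)\big)e^{-\epsilon-\Lambda}\ge e^{-\ell^*}.$$

**Step 2: Attainment.** Let $S,S'$ attain (3). If $\theta_1=1$, give type 1 to a uniformly random set of $S$ other players. If $\theta_1=0$, use $S'$ instead.

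For $j\le k$, the conditional probability that $j$ specified other players all have type 1 is $\mathbb E\binom Sj/\binom nj$ in both cases. These probabilities determine the law of any $k$ types, so the prior is $k$-hiding.

Consider the observations satisfying $\operatorname{sign}(d_t)(o_i^t-w^t)>c|d_t|$ for all $i$ and all $t$ with $d_t\ne0$. They form a nonempty open set, which has positive probability. On this set $q_i(\boldsymbol o\mid1)=\lambda q_i(\boldsymbol o\mid0)$ for all $i$. The likelihood ratio for $\theta_1$ is thus $\lambda\,\mathbb E\lambda^S/\mathbb E\lambda^{S'}=e^{\epsilon+\Lambda}$, and the leakage is $\ell^*$. $\square$

### B. Preliminaries for Theorem 2

Let $\mathcal U_m$ be the space of functions $Q(s)a^s$, where $Q$ is a real polynomial of degree less than $m$. Their values at $s=0,1,\dots$ are exactly the Taylor coefficients of the functions $\pi(z)/(1-az)^m$ with $\deg\pi<m$.

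Linear programming duality gives
$$e^\Lambda=\min\{R:\ \text{some }U\in\mathcal U_m\text{ satisfies }1\le U\le R\text{ on }\{0,\dots,n\}\}.\tag{5}$$
Indeed, the constraints are $\lambda^s\le Q(s)\le R\lambda^s$. The dual maximizes $\sum p_s\lambda^s$ over $p,p'\ge0$ with $\sum p'_s\lambda^s=1$ and $\sum(p_s-p'_s)s^j=0$ for $0\le j<m$. After normalization, this is (3).

Let $b(z)=(z-a)/(1-az)$.

**Lemma 1.** For $1\le r<\lambda$, we have $0\le\log r\le\eta\log b(r)$. For $\kappa\ge0$,
$$\psi(\kappa)=\sup_{1\le r<\lambda}\{\log r-\kappa\log b(r)\}\ \ge\ \tfrac43\eta\,(1-\kappa/\eta)_+^{3/2}.$$

*Proof.* Write $r=(1+w)/(1-w)$ with $0\le w<\eta$. Then $\log r=2\operatorname{artanh}w$ and $\log b(r)=2\operatorname{artanh}(w/\eta)$. Convexity gives the first claim, so the supremum vanishes for $\kappa\ge\eta$.

For $0<\kappa<\eta$, the maximizer satisfies $(w/\eta)^2=(1-\kappa/\eta)/(1-\kappa\eta)$. The derivative of the supremum in $\kappa$ is $-2\operatorname{artanh}(w/\eta)$. Integrating gives (4), and the case $\kappa=0$ follows by taking limits. The inequality holds because the integrand in (4) is at least $\sqrt{1-u/\eta}$. $\square$

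**Lemma 2.** If $V\in\mathcal U_j$ and $1\le r<\lambda$, then
$$\sum_{s\ge0}V(s)^2r^{2s}\le b(r)^{2j}\sum_{s\ge0}V(s)^2 .$$

*Proof.* Write $\sum V(s)z^s=b(z)^jH(z)$, where $H(z)=\pi(z)/(z-a)^j$. The function $H$ is analytic for $|z|>a$, including at infinity. Its mean square on $|z|=r$ is therefore nonincreasing in $r$. The identity
$$|b(z)|^2-1=\frac{(1-a^2)(|z|^2-1)}{|1-az|^2}$$
shows that $|b|=1$ on $|z|=1$ and $|b|\le b(r)$ on $|z|=r$. Parseval's identity finishes the proof. $\square$

### C. Proof of Theorem 2(1)

We multiply the optimizer in (5) by a low-degree polynomial concentrated near $s=n$, and then apply Lemma 2.

**Step 1: Localization.** Let $d=\lfloor K^{1/3}\rfloor$. The orthonormal polynomials for counting measure on $\{0,\dots,n\}$ are the discrete Chebyshev polynomials. They satisfy [17]
$$sP_j=\beta_{j+1}P_{j+1}+\frac n2P_j+\beta_jP_{j-1},\qquad \beta_j=\frac j2\sqrt{\frac{(n+1)^2-j^2}{4j^2-1}} .$$
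Since $d^2\le n$, we have $\beta_j\ge n/4$ for $1\le j\le d$.

Take $P=\sum_{j=0}^dc_jP_j$, where $(c_j)$ is the unit vector proportional to $\sin\frac{(j+1)\pi}{d+2}$. Then $\sum_{s\le n}P(s)^2=1$ and $\sum_{j=1}^dc_{j-1}c_j=\cos\frac\pi{d+2}$. Hence
$$\bar s:=\sum_{s\le n}sP(s)^2\ge\frac n2\Big(1+\cos\frac\pi{d+2}\Big)\ge n-\frac{\pi^2n}{4(d+2)^2}.$$
In particular, $d+\eta(n-\bar s)\le4K^{1/3}$.

**Step 2: The bound.** Let $U$ and $R=e^\Lambda$ attain (5). Fix $r\in[1,\lambda)$ and put $B=b(r)^{m+d}$. We claim that $r^{\bar s}\le BR$.

This is immediate if $B\ge r^n$. Otherwise apply Lemma 2 to $V=PU\in\mathcal U_{m+d}$, obtaining $\sum_sV(s)^2(r^{2s}-B^2)\le0$. The terms with $s>n$ are nonnegative and can be dropped. By Jensen's inequality and $1\le U\le R$,
$$r^{2\bar s}\le\sum_{s\le n}P(s)^2r^{2s}\le\sum_{s\le n}V(s)^2r^{2s}\le B^2\sum_{s\le n}V(s)^2\le B^2R^2 .$$
This proves the claim. Using $\log r\le\eta\log b(r)$, we get
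$$\Lambda\ge\bar s\log r-(m+d)\log b(r)\ge n\log r-(m+4K^{1/3})\log b(r).$$
Take the supremum over $r$ and apply Lemma 1. $\square$

### D. Proof of Theorem 2(2)

**Step 1: An incomplete polynomial.** Let $p,p'$ be laws attaining (3), and put
$$\Phi(z)=\frac{\sum_s(p_s-p'_s)\lambda^sz^s}{\sum_s(p_s+p'_s)\lambda^s}.$$
Then $\Phi(1)=\tanh(\Lambda/2)$, and $|\Phi|\le1$ on the unit circle. The moment conditions say that $(z-a)^m$ divides $\Phi$.

On the unit circle, $x=|z-a|^2/(1+a)^2$ is affine in $\operatorname{Re}z$ and ranges over $[\eta^2,1]$. Since $\Phi$ has real coefficients, $|\Phi(z)|^2=u(x)$ for a polynomial $u$ of degree at most $n$ that is divisible by $x^m$. Moreover, $0\le u\le1$ on $[\eta^2,1]$ and $u(\eta^2)=\Phi(1)^2$.

Put $\mu=m/n>\eta$. If $\mu=1$, then $u(x)=u(1)x^n$. In that case $\Phi(1)\le\eta^n\le e^{-n(1-\eta)}$, which suffices. Assume $\mu<1$.

**Step 2: The maximum principle.** Consider the rational function
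$$H(w)=u\!\left(\frac{\mu^2-w^2}{1-w^2}\right)\left(\frac{1-w}{1+w}\right)^{n}\left(\frac{\mu+w}{\mu-w}\right)^{m}.$$
Its singularities at $1$ and $\mu$ are removable, and it is bounded at infinity. On the imaginary axis, the argument of $u$ lies in $[\mu^2,1]$ and the other factors have modulus 1. Hence $|H|\le1$ in the right half-plane.

At $w=w(\mu)=\sqrt{(\mu^2-\eta^2)/(1-\eta^2)}\in(0,\mu)$, the argument of $u$ is $\eta^2$. It follows that
$$\Phi(1)\le e^{-n\varphi(\mu)},\qquad\varphi(\mu)=\mu\operatorname{artanh}(w/\mu)-\operatorname{artanh}w .$$
We have $\varphi(\eta)=0$. Differentiating, and using $\mu^2-w^2=\eta^2(1-w^2)$, gives
$$\varphi'(\mu)=\operatorname{artanh}(w/\mu)\ge w/\mu\ge\sqrt{1-\eta/\mu}.$$
Thus $\varphi(\mu)\ge\frac23(\mu-\eta)^{3/2}/\sqrt\mu$. $\square$

### E. Proof of Theorem 2(3)

We construct a function for (5) as the sum of a plateau and a positive tail. All implied constants depend only on $\epsilon$. For bounded $m$, the claim follows from $\Lambda\le n\epsilon=n\psi(0)$ by enlarging $C$. So let $m$ be large, and put
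$$h=m-\lceil2m^{1/3}\rceil,\quad\sigma=\frac h\eta,\quad\nu=\lceil\sigma\rceil,\quad\omega=\frac{(1-a)^2}a,\quad L=\big\lceil(2\sigma/\omega)^{1/3}\big\rceil .$$

**Step 1: The plateau.** We have $\nu\ge m$ and $m-\eta\nu\ge m^{1/3}$. Part (2) gives $\tanh(\Lambda(\nu,m)/2)\le e^{-2/3}<2/3$. Multiply the corresponding optimizer in (5) by $2/(1+R)$. This shows that the best uniform approximation $U_0\in\mathcal U_m$ to the constant 1 on $\{0,\dots,\nu\}$ has error at most $2/3$.

The derivative $U_0'$ is a nonzero element of $\mathcal U_m$, so it has at most $m-1$ real zeros. Hence $U_0=1$ at no more than $m$ points, and the error is nonzero. Since $\mathcal U_m$ is an $m$-dimensional Haar space, the alternation theorem shows that $U_0=1$ at $m$ points of $(0,\nu)$.

By Rolle's theorem, all zeros of $U_0'$ lie between these points. After the last of them, $U_0$ therefore decreases from 1 to 0. Thus
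$$\tfrac13\le U_0\le\tfrac53\ \text{ on }\{0,\dots,\nu\},\qquad0<U_0\le1\ \text{ on }[\nu,\infty).\tag{6}$$
If $n\le\nu$, then $\Lambda\le\log5$ and we are done. Assume $n>\nu$.

**Step 2: The tail.** Define $y_j$ by
$$\sum_{j\ge0}y_jz^j=z\,(b^h)'(z)=\frac{h(1-a^2)\,z\,(z-a)^{h-1}}{(1-az)^{h+1}} .$$
Then $y\in\mathcal U_{h+1}\subseteq\mathcal U_m$, with $y_0=0$ and $y_1\ne0$. The numerator is positive at $z=1/a$, so $y_j>0$ for large $j$, and $\rho_j:=y_{j-1}/y_j\to\lambda$.

Comparing coefficients in $(z-a)(1-az)(b^h)'=h(1-a^2)b^h$ gives
$$y_{j+1}+y_{j-1}=A_jy_j,\qquad A_j=2+\omega(1-\sigma/j)\qquad(j\ge1).\tag{7}$$
Since $A_j\ge2$ for $j\ge\nu$, backward induction gives $y_{j-1}\ge y_j>0$ for $j\ge\nu$.

For real $t\ge\sigma$, let $r(t)\in[1,\lambda)$ solve $r+1/r=A_t$. This function increases to $\lambda$. Put $r_j=r(j+L)$. We claim that
$$1\le\rho_j\le r_j\qquad(j\ge\nu).\tag{8}$$

Since $L\le\sigma$ for large $m$,
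$$r_jr_{j+1}-1\ge r_j-1\ge\sqrt{A_{j+L}-2}\ge\sqrt{\omega L/(2\sigma)}\ge1/L .$$
Concavity of $A_t$ now gives
$$A_{j+L}-A_j\ge L(A_{j+L+1}-A_{j+L})=L(r_jr_{j+1}-1)\Big(\frac1{r_j}-\frac1{r_{j+1}}\Big)\ge\frac1{r_j}-\frac1{r_{j+1}} .$$
Equivalently, $r_j\ge A_j-1/r_{j+1}$. By (7), $\rho_j=A_j-1/\rho_{j+1}$. Subtracting yields $(\rho_j-r_j)_+\le(\rho_{j+1}-r_{j+1})_+$. These quantities tend to zero as $j\to\infty$, which proves (8).

The definition of $r(t)$ is equivalent to $t=h\,rb'(r)/b(r)$. Hence $t\log r(t)-h\log b(r(t))$ has derivative $\log r(t)$, and it vanishes at $t=\sigma$. By (8) and Lemma 1,
$$\log\frac{y_\nu}{y_n}\le\int_\sigma^{n+L+1}\log r(t)\,dt\le n\,\psi\Big(\frac{h-L-1}n\Big).\tag{9}$$
The last step uses $(L+1)\log r\le(L+1)\log b(r)$.

**Step 3: A uniform bound.** Put $V_j=y_{j+1}+y_j$ and $D_j=y_{j+1}-y_j$. Then $V\in\mathcal U_m$. We show that
$$|V_j|\le C_1y_\nu\qquad(j\ge0)\tag{10}$$
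for some $C_1\ge1$ depending only on $\epsilon$. For $j\ge\nu$ this follows from monotonicity.

For $|j-\nu|\le L+1$ we have $|A_j-2|=O(L^{-2})$. In particular $r_{\nu+1}-1=O(1/L)$, and (8) gives $L|D_\nu|=O(y_\nu)$. The relations
$$D_{j-1}=D_j-(A_j-2)y_j,\qquad y_{j-1}=y_j-D_{j-1}$$
show that $|y_j|+L|D_j|$ grows by a factor at most $1+O(1/L)$ at each backward step in this range. With $J=\nu-L-1$, we obtain
$$|y_j|+L|D_j|=O(y_\nu)\qquad(J\le j\le\nu).\tag{11}$$
This proves (10) for $j\ge J$.

For $1\le j\le J$ we use a monotone energy, in the manner of Sonin. The weights $\chi_j=(2+A_j)/(2-A_j)$ increase with $j$, and (7) gives
$$W_j:=V_j^2+\chi_jD_j^2=V_{j-1}^2+\chi_jD_{j-1}^2 .$$
So $W_j$ is nondecreasing. For large $m$ we have $A_J\ge0$ and $2-A_J\ge\omega L/\sigma\ge2/L^2$. By (11), $W_J=O(y_\nu^2)$.

Let $j_1$ be the least $j\ge1$ with $A_j\ge-2$. For $j_1\le j\le J$ we have $\chi_j\ge0$, so both $V_j^2$ and $V_{j-1}^2$ are at most $W_J$. This proves (10) for $j\ge j_1-1$.

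For $1\le j<j_1$ we have $A_j<-2$. Starting from $y_0=0$, induction in (7) shows that $y_1,\dots,y_{j_1}$ alternate in sign and that the increments $|y_{j+1}|-|y_j|$ are positive and increasing for $0\le j<j_1$. These increments equal $|V_j|$. Hence $|V_j|\le|V_{j_1-1}|$ in this range, completing (10).

**Step 4: Combination.** Put $U=U_0+V/(6C_1y_\nu)\in\mathcal U_m$. By (6) and (10), $U\le11/6$ on $\{0,\dots,n\}$ and $U\ge1/6$ on $\{0,\dots,\nu\}$. For $\nu<s\le n$ we have $U(s)\ge y_n/(6C_1y_\nu)$. Therefore (5) and (9) give
$$\Lambda\le\log(11C_1)+n\,\psi\Big(\frac{h-L-1}n\Big).$$
Since $h-L-1=m-O(m^{1/3})$ and $\psi$ is nonincreasing, the claim follows. $\square$

### F. Proof of Theorem 3

**(1)** Fix reference cost functions $f_2^\circ,\dots,f_N^\circ$. Let $p^\circ_{f_1}(\boldsymbol o)=p(\boldsymbol o\mid f_1,f^\circ_{-1})$, with expectation $\mathbb E^\circ$. For any $f_{-1}$, put
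$$u_i=\frac{q_i(\boldsymbol o\mid f_i)}{q_i(\boldsymbol o\mid f_i^\circ)}-1\qquad(i\ge2).$$
By (2), $|u_i|\le\beta:=\lambda-1$. By (1), $p^\circ_{f_1}\prod_{i\in I}(1+u_i)$ is a probability density for every $I\subseteq\{2,\dots,N\}$. Inclusion–exclusion gives $\mathbb E^\circ\prod_{i\in I}u_i=0$ for nonempty $I$.

For complex $z$,
$$|1+zu_i|\le\tfrac12\big(1+|1+zu_i|^2\big)\le1+u_i\operatorname{Re}z+\beta^2|z|^2/2 .$$
Multiplying and taking expectations gives $\mathbb E^\circ\big|\prod_i(1+zu_i)\big|\le e^{n\beta^2|z|^2/2}$.

Let $H_j(\boldsymbol o,f_{-1})$ be the coefficient of $z^j$ in this product. Cauchy's formula on the circle $|z|^2=j/(n\beta^2)$ yields
$$\mathbb E^\circ|H_j|\le(en\beta^2/j)^{j/2}\le2^{-j}\qquad(j\ge m),$$
for every $f_1$ and $f_{-1}$.

Now $p(\boldsymbol o\mid F_1=f_1)=p^\circ_{f_1}Z_{f_1}$, where $Z_{f_1}=\sum_j\mathbb E[H_j(\boldsymbol o,F_{-1})\mid F_1=f_1]\ge0$. Because the prior is $k$-hiding, the terms with $j<m$ do not depend on $f_1$. By (2),
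$$p(\boldsymbol o\mid F_1=f_1)-\lambda\,p(\boldsymbol o\mid F_1=f_1')\le p^\circ_{f_1}\,|Z_{f_1}-Z_{f_1'}| .$$
The right side has integral at most $2\sum_{j\ge m}2^{-j}=2^{2-m}$. Averaging over $f_1'$ gives
$$\int\big(p(\boldsymbol o\mid F_1=f_1)-\lambda p(\boldsymbol o)\big)_+\,d\boldsymbol o\le2^{2-m}.$$
Wherever $p(\boldsymbol o\mid F_1=f_1)>e^{\epsilon+\tau}p(\boldsymbol o)$, the integrand is at least $\tau p(\boldsymbol o)$. A union bound over $f_1$ finishes the proof.

**(2)** We combine repetition with the standard coset construction of secret sharing; see [9]. For $T=1$, the adversary can compute $(o_i^1-w^1)/M^1$, which is $\epsilon\theta_i$ plus independent $\mathrm{Lap}(0,1)$ noise. Thresholding at $\epsilon/2$ guesses $\theta_i$ with error probability $e^{-\epsilon/2}/2\le1/2-\epsilon/6$.

Divide the other players into $B=\lfloor n/g\rfloor$ blocks of size $g=\lceil90/\epsilon^2\rceil$. Players in a block share a type, and leftover players have type 0. By Hoeffding's inequality, majority vote guesses each block's type with error probability at most $e^{-5}<0.01$. Given the types, these errors are independent.

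By the Gilbert–Varshamov bound, there is a binary linear code $\mathcal C$ of length $B$ with dual distance greater than $B/20$ and $|\mathcal C|\le2^{0.29B}$. A Hamming ball of radius $B/10$ has at most $2^{0.47B}$ points. Hence some word $y$ has distance greater than $B/10$ from $\mathcal C$.

Choose the block types uniformly from the coset $\mathcal C+\theta_1y$. Any $\lfloor B/20\rfloor$ of them are uniform for either value of $\theta_1$, so the prior is $\lfloor B/20\rfloor$-hiding. The coset nearest to the guessed word identifies $\theta_1$ unless more than $B/20$ guesses are wrong. By Hoeffding's inequality, this has probability at most $e^{-2(0.04)^2B}$. Since $B\ge\epsilon^2n/182$ when $\epsilon^2n\ge91$, the claim follows. $\square$
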